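# Short proofs of the oracle inequalities for model selection with behavioral learning data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actions of an individual who is learning a task are neither independent nor stationary. Aubert, Köhler, Lehéricy, Mezzadri and Reynaud-Bouret (2025) gave two oracle inequalities for choosing a model of such actions, one for a hold-out procedure and one for an AIC-type criterion. We derive both from one elementary lemma, without quoting any concentration inequality. The hold-out proof takes a few lines. It removes the $\log n$ term from the error and gives optimal constants. The second proof adds a grid on each parameter set and allows a smaller penalty. The method is a sequential form of the Barron–Cover argument for minimum description length estimators.

## 1 INTRODUCTION

### 1.1 Selecting a Model of Learning

A learning experiment yields a single sequence of actions, each of which may depend on everything that came before. A model of learning predicts the law of the next action from that past. How good is the model that is selected by its likelihood?

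Aubert et al. (2025) answer with two theorems. The main one, their Theorem 1, concerns hold-out selection in an arbitrary finite family. Its proof centers a log-likelihood process and controls it by a Bernstein inequality with random variance. Their Theorem 3 concerns penalized likelihood for contextual bandit models and is deduced from a general theorem of Aubert, Lehéricy and Reynaud-Bouret (2024).

For the hold-out, centering is unnecessary. The conditional mean of the square root of a likelihood ratio is exactly one minus the loss to be bounded, so no variance has to be estimated.

### 1.2 Contributions

Below, $T$ is the number of observations used for selection and $\mathcal M$ is the family of models.

- In Section 3, we obtain the hold-out inequality with leading constant $1/2$ and error $\log|\mathcal M|/T$. This implies Theorem 1 of Aubert et al. (2025), and neither constant can be lowered.
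- In Section 4, we obtain their Theorem 3 directly. One factor $\log T$ disappears from the penalty and another from the remainder.
- Appendix A contains the complete proofs. They use no result from the papers cited.

### 1.3 Related Work

The use of the square root of the likelihood ratio is classical. For i.i.d. data, our Theorem 1 is a bound of Barron and Li, with the same constants (Li, 1999; see Zhang, 2006, Section 4.1). It builds on Barron and Cover (1991), who also use weighted grids of parameters. Our Lemma 6 is the countable, sequential form of the basic inequality in Zhang (2006, Section 2).

Martingale versions of this idea are also known. Hellinger bounds for dependent likelihoods appear in van de Geer (1995). Agarwal et al. (2020) treat well-specified maximum likelihood with adaptively collected data, using a tangent sequence. Foster et al. (2021) and Huang (2026) use exponential supermartingales to bound conditional Hellinger distances. Nembé (2026) integrates a tail bound to control a different loss, the Rényi divergence between laws of whole trajectories. The proof below needs neither a tangent sequence nor a tail bound.

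In Section 4, the comparison between the second moment of a log-likelihood ratio and its mean is borrowed from Yang and Barron (1998), and we reprove it.

We claim no novelty for these tools. Our contribution is to show that they give both theorems of Aubert et al. (2025), in sharper form and with very little computation. We know of no earlier proofs of those two statements other than the original ones.

## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. The actions $(A_t)_{t\in[n]}$ take values in a Polish space with reference measure $\mu$ and are adapted to a filtration $(\mathcal F_t)_{0\le t\le n}$. Let $p_t^\star$ be the conditional density of $A_t$ given $\mathcal F_{t-1}$.

Fix $N\in[n]$ and put $T=n-N+1$. Sums over $t$ run from $N$ to $n$. A *candidate* is a sequence $p=(p_t)_{N\le t\le n}$ of random probability densities such that $p_t$ is $\mathcal F_{t-1}$-measurable. As usual, densities are finite and jointly measurable, and estimators are measurable.

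### 2.2 Partial Log-likelihood

For a candidate $p$, let

$$
\ell(p)=\sum_t\log p_t(A_t),\qquad Z_t(p)=\log\frac{p_t^\star(A_t)}{p_t(A_t)},\qquad \mathbf Z(p)=\frac1T\sum_t Z_t(p).
$$

Almost surely $p_t^\star(A_t)>0$. Hence $Z_t(p)\in(-\infty,+\infty]$, and maximizing $\ell$ is the same as minimizing $\mathbf Z$.

### 2.3 Stochastic Risk Functions

The conditional Kullback–Leibler divergence and squared Hellinger distance are

$$
k_t(p)=\int p_t^\star\log\frac{p_t^\star}{p_t}\,d\mu,\qquad
h_t(p)=\frac12\int\big(\sqrt{p_t^\star}-\sqrt{p_t}\big)^2d\mu=1-\int\sqrt{p_t^\star p_t}\,d\mu .
$$

The risks of Aubert et al. (2025), written there $\mathbf K_{N,n}$ and $\mathbf H^2_{N,n}$, are

$$
\mathbf K(p)=\frac1T\sum_t k_t(p),\qquad \mathbf H^2(p)=\frac1T\sum_t h_t(p).
$$

The negative part of $Z_t(p)$ is at most $e^{-Z_t(p)}$, which has mean at most $1$. So $\mathbb E[Z_t(p)\mid\mathcal F_{t-1}]=k_t(p)$ is well defined, and the tower property gives, for every candidate $p$,

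$$
\mathbb E[\mathbf Z(p)\mid\mathcal F_{N-1}]=\mathbb E[\mathbf K(p)\mid\mathcal F_{N-1}]\in[0,+\infty].\tag{1}
$$

## 3 HOLD-OUT PROCEDURE

Let $(p^m)_{m\in\mathcal M}$ be a finite family of candidates. They may have been fitted in any way on the first $N-1$ observations. The hold-out procedure selects $\hat m\in\arg\max_{m\in\mathcal M}\ell(p^m)$.

**Theorem 1.** *Almost surely,*

$$
\mathbb E\big[\mathbf H^2(p^{\hat m})\mid\mathcal F_{N-1}\big]\le\frac12\min_{m\in\mathcal M}\mathbb E\big[\mathbf K(p^m)\mid\mathcal F_{N-1}\big]+\frac{\log|\mathcal M|}{T}.
$$

Theorem 1 of Aubert et al. (2025) has an arbitrary $\diamondsuit>1$ in place of $1/2$. Its remainder is $c\,(\log T+\log|\mathcal M|)/T$, with $c$ depending on $\diamondsuit$. It therefore follows, with $c=1$ for every $\diamondsuit$.

The short proof loses nothing in the constants.

**Proposition 2.** *Suppose that Theorem 1 holds for all processes, families and tie-breaking rules with leading constant $\alpha$ and remainder $\beta\log|\mathcal M|/T$. Then $\alpha\ge1/2$ and $\beta\ge1$.*

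## 4 AIC-TYPE CRITERION

### 4.1 Partition-based Contextual Bandits

Now the actions lie in $[K]$ with $K\ge2$, and an $\mathcal F_{t-1}$-measurable context $X_t$ is shown before action $t$. We take $N=1$ and stop at a time $T\ge2$, called $T_\varepsilon$ by Aubert et al. (2025).

The set $\mathcal M$ is countable. Model $m$ is a partition $\mathcal P_m$ of the context space into $D_m$ cells. Each cell $C$ runs a bandit algorithm with a parameter $\theta_C$ in a compact set $\Theta_C$. We write $\pi^{\theta_C}_{C,t}$ for its action distribution at time $t$, which is $\mathcal F_{t-1}$-measurable. For $\theta\in\Theta^m=\prod_{C\in\mathcal P_m}\Theta_C$, the candidate $p^m_\theta$ is given by

$$
p^m_{\theta,t}=\pi^{\theta_C}_{C,t}\quad\text{on the event }\{X_t\in C\}.
$$

The assumptions are those of the original theorem. They hold almost surely, for all models, cells, parameters, actions $a$ and times $t\le T$.

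**Assumption 1.** For some $\varepsilon>0$, we have $p_t^\star(a)\ge\varepsilon$ and $\pi^{\theta_C}_{C,t}(a)\ge\varepsilon$.

**Assumption 2.** For some $L_\varepsilon>0$, we have $\big|\log\pi^{\theta_C}_{C,t}(a)-\log\pi^{\delta_C}_{C,t}(a)\big|\le L_\varepsilon\|\theta_C-\delta_C\|_2$.

**Assumption 3.** For some $d\ge1$, each $\theta_C$ has at most $d$ coordinates, all in $[r,R]$.

Set

$$
A_\varepsilon=L_\varepsilon\sqrt d\,(R-r)+2\log(\varepsilon^{-1}),\qquad S=\sum_{m\in\mathcal M}e^{-D_m},\qquad \Sigma_\varepsilon=S\log A_\varepsilon .
$$

The estimator $\hat p=p^{\hat m}_{\hat\theta}$ minimizes $-\ell(p^m_\theta)/T+\operatorname{pen}(m)$ over $m\in\mathcal M$ and $\theta\in\Theta^m$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $S<\infty$. Let $\kappa\in(0,1)$. If for all $m\in\mathcal M$,*

$$
\operatorname{pen}(m)\ge\frac{13}{\kappa}\log(\varepsilon^{-1})\log(TA_\varepsilon)\frac{dD_m}{T},\tag{2}
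$$

*then*

$$
(1-\kappa)\,\mathbb E[\mathbf K(\hat p)]\le\mathbb E\Big[\inf_{m\in\mathcal M}\Big((1+\kappa)\inf_{\theta\in\Theta^m}\mathbf K(p^m_\theta)+2\operatorname{pen}(m)\Big)\Big]+\frac{8\log(\varepsilon^{-1})\log(2S)}{\kappa T}.
$$

Theorem 3 of Aubert et al. (2025) is the following consequence, here with explicit constants.

**Corollary 4.** *Under the same assumptions, let $\diamondsuit>1$ and put*

$$
\kappa=\frac{\diamondsuit-1}{\diamondsuit+1},\qquad c=\frac{13}{\kappa}\max\Big(1,\frac d{A_\varepsilon^2}\Big),\qquad c'=\frac{32}{\kappa(1-\kappa)}.
$$

*If $\operatorname{pen}(m)\ge cA_\varepsilon^2\log(\varepsilon^{-1})\log(TA_\varepsilon)^2D_m/T$ for all $m$, then*

$$
\mathbb E[\mathbf K(\hat p)]\le\mathbb E\Big[\diamondsuit\inf_{m\in\mathcal M}\Big(\inf_{\theta\in\Theta^m}\mathbf K(p^m_\theta)+2\operatorname{pen}(m)\Big)\Big]+c'A_\varepsilon\Sigma_\varepsilon\log(\varepsilon^{-1})\frac{\log T}{T}.
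$$

We always have $c\le13d/\kappa$, and $c=13/\kappa$ as soon as $L_\varepsilon(R-r)\ge1$. The original statement does not specify whether its constants depend on $d$. In general they must.

**Proposition 5.** *Corollary 4 cannot hold with constants $c$ and $c'$ that depend on $\diamondsuit$ alone.*

### 4.2 Proof Comparison and Limitations

The original hold-out proof passes to the midpoint densities $(p^\star+p^m)/2$ and bounds all moments of the increments of a martingale. It then optimizes a Bernstein bound, peels over the values of the random variance, compares that variance with the risk, and integrates a tail. None of these steps occurs here. The peeling was the source of the term $\log T$. As printed, the last two displays of that proof give leading constants above $1/(4\log2-2)\approx1.29$, whereas Theorem 1 covers the whole announced range $\diamondsuit>1$.

The original AIC proof invokes Corollary 2 of Aubert, Lehéricy and Reynaud-Bouret (2024). That result rests in turn on an inequality for suprema of stochastically normalized processes (Aubert and Lehéricy, 2024). Here both are replaced by a second-order expansion of the exponential and one grid per model.

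The statistical limitations are unchanged. Theorem 1 compares a Hellinger risk with a Kullback–Leibler bias. Theorem 3 applies only while the action probabilities stay above $\varepsilon$, and its numerical constants are not optimized.

## 5 CONCLUSION

Both oracle inequalities follow from a conditional exponential moment at a single time step. The dependence between actions is handled entirely by the tower property. In particular, hold-out selection on learning data satisfies the same bound as on i.i.d. data, with the same optimal constants.

## A PROOFS

Both theorems use the following lemma.

**Lemma 6.** *For $j$ in a countable set, let $(Y^j_t)_{N\le t\le n}$ be an adapted process with values in $[-\infty,\infty)$ such that $\mathbb E[e^{Y^j_t}\mid\mathcal F_{t-1}]\le1$. Let $\nu_j>0$ be numbers with sum $1$. There is an integrable random variable $\xi$ such that $\mathbb E[\xi\mid\mathcal F_{N-1}]\le0$ and, almost surely,*

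$$
\sum_tY^j_t\le\log(1/\nu_j)+\xi\qquad\text{for all }j.
$$

*Proof.* Take $\xi=\sum_j\nu_j\exp\big(\sum_tY^j_t\big)-1$. Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_{N-1}$ shows that each exponential has conditional mean at most $1$. Hence $\mathbb E[\xi\mid\mathcal F_{N-1}]\le0$, and $\xi\ge-1$ is integrable. For $u=\log\nu_j+\sum_tY_t^j$, we have $u\le e^u-1\le\xi$. ∎

### A.1 Proofs of Section 3

**Proof of Theorem 1.** For any candidate $p$,

$$
\mathbb E\big[e^{-Z_t(p)/2}\mid\mathcal F_{t-1}\big]=\int\sqrt{p_t^\star p_t}\,d\mu=1-h_t(p)\le e^{-h_t(p)}.
$$

Since $h_t(p)$ is $\mathcal F_{t-1}$-measurable, Lemma 6 applies to $Y^m_t=h_t(p^m)-Z_t(p^m)/2$ with $\nu_m=1/|\mathcal M|$. Use it at the index $\hat m$, which minimizes $\mathbf Z(p^m)$. For every $m$,

$$
\mathbf H^2(p^{\hat m})\le\frac12\mathbf Z(p^{\hat m})+\frac{\log|\mathcal M|+\xi}{T}\le\frac12\mathbf Z(p^m)+\frac{\log|\mathcal M|+\xi}{T}.
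$$

Take expectations given $\mathcal F_{N-1}$, use (1), and minimize over $m$. ∎

**Proof of Proposition 2.** Take $N=1$ and the natural filtration.

For $\alpha$, let $A_t=0$ for all $t$. For $m\in\{1,2\}$, let $p^m_t$ give mass $1-u$ to $0$ and mass $u$ to $m$. Letting $T\to\infty$ gives $1-\sqrt{1-u}\le-\alpha\log(1-u)$. Letting $u\to0$ gives $\alpha\ge1/2$.

For $\beta$, take the action set $\{0,\dots,k\}$ and let the $A_t$ be i.i.d. uniform on $[k]$. Let $p^0=p^\star$. For $j\in[k]$, obtain $p^j$ from $p^\star$ by moving the mass of $j$ to $0$. Then $\mathbf K(p^0)=0$ and $\mathbf H^2(p^j)=1/k$. If $j$ is never observed, $p^j$ maximizes the likelihood. Break ties in favor of the largest index.

Fix $\delta\in(0,1)$, take $T=\lfloor(1-\delta)k\log k\rfloor$, and let $k\to\infty$. The number $U$ of unobserved elements of $[k]$ has mean $k(1-1/k)^T\to\infty$. Its variance is at most its mean, because $1-2/k\le(1-1/k)^2$. By Chebyshev's inequality, $\mathbb P(U>0)\to1$. Therefore

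$$
\mathbb E[\mathbf H^2(p^{\hat m})]=\frac{\mathbb P(U>0)}{k}\sim(1-\delta)\frac{\log(k+1)}{T},
$$

and $\beta\ge1-\delta$ for every $\delta$. ∎

### A.2 Proofs of Section 4

Write $b=\log(\varepsilon^{-1})$. Since $K\ge2$, we have $\varepsilon\le1/2$. Thus

$$
b\ge\log2>2/3,\qquad A_\varepsilon\ge2\log2,\qquad \log(TA_\varepsilon)\ge\log(4\log 2)>1.\tag{3}
$$

**Proof of Theorem 3.**

*Step 1: one time step.* For $z\le b$,

$$
z^2\le(2+b)(e^{-z}-1+z).\tag{4}
$$

For $z\le0$, this follows from $e^{-z}-1+z\ge z^2/2$. For $z\ge0$, the function $(2+z)(e^{-z}-1+z)-z^2$ vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$.

Fix a candidate in one of the models and omit it from the notation. By Assumption 1, $|Z_t|\le b$ and $\mathbb E[e^{-Z_t}\mid\mathcal F_{t-1}]=1$. Since $2+b\le4b$, inequality (4) gives $\mathbb E[Z_t^2\mid\mathcal F_{t-1}]\le4b\,k_t$.

Let $\lambda=\kappa/(4b)$ and $\sigma\in\{-1,1\}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

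$$
\mathbb E\big[e^{\sigma\lambda Z_t}\mid\mathcal F_{t-1}\big]\le1+\lambda(\sigma+\kappa)k_t\le e^{\lambda(\sigma+\kappa)k_t}.\tag{5}
$$

*Step 2: a grid.* Cut $[r,R]$ into $J=\lfloor TA_\varepsilon\rfloor$ equal intervals. This cuts $\Theta^m$ into at most $J^{dD_m}$ nonempty pieces. Choose one point in each piece and call the resulting set $G_m$.

Since $2Tb\ge1$, we have $J\ge TL_\varepsilon\sqrt d\,(R-r)$. By Assumption 2, two parameters in the same piece give log-probabilities that differ by at most $1/T$, for every action and time. Hence $\mathbf Z$ and $\mathbf K$ each vary by at most $1/T$ on a piece.

By (5), Lemma 6 applies to the indices $(m,\theta,\sigma)$ with $\theta\in G_m$, taking

$$
Y_t=\lambda\big(\sigma Z_t(p^m_\theta)-(\sigma+\kappa)k_t(p^m_\theta)\big),\qquad \nu=\frac{e^{-D_m}}{2S|G_m|}.
$$

Put $\rho=(\log(2S)+\xi)/(\lambda T)$. Almost surely, for all $m$ and all $\theta\in G_m$,

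$$
|\mathbf Z(p^m_\theta)-\mathbf K(p^m_\theta)|\le\kappa\mathbf K(p^m_\theta)+\frac{D_m+\log|G_m|}{\lambda T}+\rho .
$$

The same holds for all $\theta\in\Theta^m$ after adding $3/T$ to the right side. By (3) and (2),

$$
3+\frac{D_m+\log|G_m|}{\lambda}\le5b+\frac{8b}{\kappa}\,dD_m\log(TA_\varepsilon)\le T\operatorname{pen}(m).
$$

So, almost surely, for all $m$ and all $\theta\in\Theta^m$,

$$
|\mathbf Z(p^m_\theta)-\mathbf K(p^m_\theta)|\le\kappa\mathbf K(p^m_\theta)+\operatorname{pen}(m)+\rho.\tag{6}
$$

*Step 3: comparison.* Use (6), then the definition of $\hat p$, then (6) again. For all $m$ and $\theta$,

$$
\begin{aligned}
(1-\kappa)\mathbf K(\hat p)&\le\mathbf Z(\hat p)+\operatorname{pen}(\hat m)+\rho\\
&\le\mathbf Z(p^m_\theta)+\operatorname{pen}(m)+\rho\\
&\le(1+\kappa)\mathbf K(p^m_\theta)+2\operatorname{pen}(m)+2\rho .
\end{aligned}
$$

Take the infimum over $m$ and $\theta$, which is measurable by continuity in $\theta$. Then take expectations and use $\mathbb E[2\rho]\le8b\log(2S)/(\kappa T)$. ∎

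**Proof of Corollary 4.** Since $cA_\varepsilon^2\ge13d/\kappa$ and $\log(TA_\varepsilon)\ge1$, condition (2) holds. Divide the conclusion of Theorem 3 by $1-\kappa$, and note that $1/(1-\kappa)\le(1+\kappa)/(1-\kappa)=\diamondsuit$. By (3) and $T\ge2$, we have $A_\varepsilon\log(A_\varepsilon)\log T>1/4$. Hence $\log(2S)\le S\le4A_\varepsilon\Sigma_\varepsilon\log T$, which gives the stated remainder. ∎

**Proof of Proposition 5.** Let the actions be i.i.d. uniform on $\{-1,1\}$. Take one model with one cell, $d=2^{T-1}$ and $\Theta=[-1,1]^d$. Choose $d$ orthogonal vectors $v_w\in\{-1,1\}^d$, for instance the rows of a Sylvester–Hadamard matrix, and index them by the words $w=(w_2,\dots,w_T)\in\{-1,1\}^{T-1}$. Define $u_1=0$ and

$$
u_t(\theta)=\sum_w w_t\Big(1-\frac{2\|\theta-v_w\|_2}{\sqrt d}\Big)_+\quad(t\ge2),\qquad \pi^\theta_t(a)=\frac12+\frac{a\,u_t(\theta)}4 .
$$

The $v_w$ are at mutual distance $\sqrt{2d}$, so the terms of the sum have disjoint supports. Thus $|u_t|\le1$ and $u_t$ is $2/\sqrt d$-Lipschitz. The assumptions hold with $\varepsilon=1/4$ and $L_\varepsilon=2/\sqrt d$, so $A_\varepsilon=4+2\log4$ does not depend on $T$.

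The parameter $\theta=0$ gives $p^\star$. With $c,c'$ fixed and the smallest permitted penalty, the right side of Corollary 4 therefore tends to $0$ as $T\to\infty$. However, the likelihood is maximized only at $v_w$ with $w=(A_2,\dots,A_T)$. Hence $\mathbf K(\hat p)=\frac{T-1}{2T}\log\frac43$, which does not tend to $0$. ∎
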